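# Rare Errors Give a Constant Long-Run Price of Anarchy in Multi-Tier Network Formation with Transfers and Affordable Links

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the network formation game with monetary transfers that Meirom, Mannor and Orda proposed for the Internet. We allow any number of tiers, with more important players having no higher link costs. We assume that links are affordable: no link costs more than a fixed fraction $1-\delta$ of the players' total importance. Even then the price of anarchy is unbounded. We show that the inefficient equilibria disappear when pairs of players revise their links and occasionally err. In the limit of rare errors, uniform or logit, the expected long-run social cost is within a constant factor of the optimum, and so is the cost of every equilibrium that survives. The constant depends only on $\delta$, and the initial network is arbitrary. For bounded heterogeneity and link costs that grow sublinearly to infinity, surviving equilibria are within a factor $2+o(1)$ under logit errors and $4+o(1)$ under uniform errors. Without transfers, the expected long-run ratio under uniform errors can be $\Omega(\sqrt N)$ for $N$ players.

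## 1. Introduction

The Internet's Autonomous Systems (ASs) build their network through bilateral contracts, many of which involve payments. A basic question is how much efficiency is lost by leaving the topology to such contracts.

The standard model is due to Fabrikant et al. [11]. Each of $N$ players buys links at price $\alpha$ and also pays its hop distances to the others. The price of anarchy is at most $2^{O(\sqrt{\log N})}$, and it is constant for $\alpha<N^{1-\eta}$ and for $\alpha>(1+\eta)N$, with $\eta>0$ fixed [9, 3]. It was long conjectured to be constant throughout. Alimi, Bilò, Gawendowicz and Lenzner [2] recently refuted this. If links require consent, the price of anarchy can be as high as $\Theta(\sqrt N)$ [8, 9], although stronger forms of cooperation reduce it [13].

Meirom, Mannor and Orda [18, 19] adapted the bilateral game to the Internet by introducing major players, minor players and transfers. They argued that worst-case equilibria are misleading, since dynamics lead to good ones. They established this for two types of players who join an initially empty network, and they raised the extension to many tiers as an open problem. Their bound of $3/2$ on the price of anarchy with transfers concerns large networks with fixed link costs.

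The general question is whether dynamics also repair a network that is already bad. Exactly rational players never leave an equilibrium, so some perturbation is needed. The usual approach lets players err with small probability and asks which states keep positive long-run frequency as that probability vanishes [15, 21, 6]. Jackson and Watts [14] applied it to networks, and Chung et al. [7] used it to define the *price of stochastic anarchy*. Rare errors do not guarantee efficiency; see [14, 12, 22] for network models with other payoffs. In potential games the selected states can be studied through the potential [4]. We know of no potential for our game, and related link dynamics can cycle forever [16].

The main contributions of this paper are as follows. The first three assume transfers, link costs that do not increase with importance, and link prices of at most $(1-\delta)W$, where $W$ is the total importance.

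- Every equilibrium selected by rare uniform or logit errors has diameter $O(\delta^{-2})$ and costs $O(\delta^{-2})$ times the optimum (Theorem 8). The bound does not depend on the number of players, the number of tiers or the weights. In contrast, the networks of [2] show that the static price of anarchy is unbounded in the same regime (Proposition 5).
- In the limit of rare errors, the expected long-run social cost is within a factor of the optimum that depends only on $\delta$. This holds even if the dynamics cycle and never settle (Theorem 9).
- If weights and link costs vary by bounded factors, and link costs tend to infinity but are $o(N)$, selected equilibria are within $2+o(1)$ of the optimum under logit errors and within $4+o(1)$ under uniform errors (Theorem 10).
- Transfers are needed. Without them, in a two-type game with uniform errors, the expected long-run ratio is $\Omega(\sqrt N)$ (Proposition 11).

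The restriction on prices says that a link which brings a player one hop closer to everybody is worth its price. It is the counterpart of $\alpha\le(1-\delta)N$. Our results concern long-run frequencies, and we do not claim fast convergence.

Section 2 describes the model and Section 3 gives the static analysis. Section 4 treats the dynamics. Section 5 removes the transfers, and Section 6 concludes.

## 2. Model

### 2.1 Basic model

There are $N\ge3$ players. Player $i$ has an *importance*, or *weight*, $w_i$ and a *link cost* $c_i$, with
$$w_1\ge\dots\ge w_N>0,\qquad 0<c_1\le\dots\le c_N .$$
The model of [18] is the case of two tiers, with weights $A$ and $1$. Let $W$ be the total weight, and let $W_t=\sum_{i\le t}w_i$, so that $W_t=W$ for $t\ge N$. Any $t$ players weigh at most $W_t$, and $W_t/t$ is nonincreasing in $t$.

A network is a simple graph $G$ on the players, with hop distance $d=d_G$. The cost of player $i$ is
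$$C(i)=c_i\deg(i)+D(i),\qquad D(i)=\sum_k w_k\,d(i,k).$$
The *social cost* is $\mathcal S(G)=\sum_iC(i)$, and its minimum is $\mathcal S_{opt}$. Clearly $\mathcal S_{opt}\ge(N-1)W$. The *price* of the link $ij$ is $p_{ij}=c_i+c_j$.

Throughout, links are **affordable**: for some $\delta\in(0,1/2]$,
$$2c_N\le(1-\delta)W. \tag{1}$$

### 2.2 Utility transfer

With transfers, two players compare the price of their link with their joint saving. The *value* of the pair $ij$ is the amount by which the link reduces $D(i)+D(j)$:
$$v(ij)=\sum_k w_k\big(|d(i,k)-d(j,k)|-1\big)^+ . \tag{2}$$
Here distances are measured in $G-ij$, and the sum is over the component of $i$ and $j$. If $i$ and $j$ lie in different components of $G-ij$, then $v(ij)=\infty$.

An *act* adds or removes one link. Its *loss* is $p_{ij}-v(ij)$ for an addition and $v(ij)-p_{ij}$ for a removal. An act is *profitable* if its loss is negative.

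**Definition.** A network is *stable* if it admits no profitable act.

This is pairwise stability with transfers [5, 18]. Stable networks are connected. Transfers cancel in the social cost.

## 3. Static analysis

### 3.1 The optimal networks

Let $\mathcal H$ be the set of networks in which player 1 is adjacent to everybody, and a pair $i,j\neq1$ is linked if $w_i+w_j>p_{ij}$ and unlinked if $w_i+w_j<p_{ij}$. A *stub* is a player whose only link goes to player 1. These networks extend the two-tier optima of [18]. Similar nested networks are efficient in the connections model [20].

**Proposition 1.**

(a) *The networks in $\mathcal H$ are socially optimal and stable.*

(b) *If player 1 is adjacent to everybody, a sequence of profitable acts leads to $\mathcal H$.*

(c) *Every network reached from $\mathcal H$ by acts of loss at most zero has diameter at most two.*

*Proof.* If player 1 is adjacent to everybody, every pair $i,j\ne1$ has value exactly $w_i+w_j$. This gives (b).

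Put $\sigma_{ij}=p_{ij}-w_i-w_j$ and $U=\{j\ne1:\sigma_{1j}>0\}$. The ordering of the players gives $\sigma_{ij}\ge\sigma_{1j}$. Every connected network satisfies
$$\mathcal S(G)\ge2(N-1)W+\sum_{ij\in G}\sigma_{ij}, \tag{3}$$
with equality if its diameter is at most two. Root a spanning tree of $G$ at player 1. The parent link of $j\in U$ contributes at least $\sigma_{1j}$ to the sum. The remaining links contribute at least the total of all negative $\sigma_{ij}$. Networks in $\mathcal H$ attain both bounds, so they are optimal. Their links at player 1 are bridges or have value at least $w_1+w_j\ge p_{1j}$, so they are stable.

For (c), consider the networks of diameter at most two in which the players of $U$ are stubs and all other links have $\sigma_{ij}\le0$. This family contains $\mathcal H$. We show that acts of loss at most zero preserve it.

An absent link has value $w_i+w_j$, so it is added only if $\sigma_{ij}\le0$, and then neither end is in $U$. Stub links are bridges and are not removed. Another link is removed only if $v(ij)\le p_{ij}\le w_i+w_j$. In that case $d(i,j)$ becomes two and no other distance from $i$ or $j$ changes. A path of length at most two between two other players does not use $ij$, so the diameter stays at most two. ∎

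### 3.2 Equilibria's properties

The next lemma gives two ways in which a player attracts links. A *ball* of radius $t$ is the set of players within distance $t$ of some center.

**Lemma 2.** *Let $G$ be connected.*

(a) *If the ball of radius $t$ around $z$ has weight at least $x>0$, and $d(u,z)>2t+1+p_{uz}/x$, then adding $uz$ is profitable.*

(b) *Let $G'$ arise from $G$ by adding links at player 1, and let $u\ne1$ be nonadjacent to player 1 in $G'$. In $G'$, the value of the pair $1u$ is at least the weight of $\{k: d_G(u,k)\ge d_{G'}(1,k)+2\}$.*

*Proof.* (a) Each $k$ in the ball has $d(u,k)-d(z,k)-1\ge d(u,z)-2t-1$. Apply (2).

(b) A path from $u$ to $k$ in $G'$ either avoids player 1, and so lies in $G$, or has length at least $2+d_{G'}(1,k)$. Hence every $k$ in the stated set contributes at least $w_k$ to (2). ∎

The following lemma adapts an argument of [1] and [13, Proposition 3.1] to transfers.

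**Lemma 3.** *If $G$ is stable and $T$ is a spanning tree of $G$, then $\mathcal S(G)\le\mathcal S(T)$.*

*Proof.* Fix players $u,k$. The removal of at most one link at $u$ increases $d(u,k)$. If that link is outside $T$, the new distance is at most $d_T(u,k)$. Therefore
$$\sum_{e\in G\setminus T}p_e\le\sum_{e\in G\setminus T}v(e)\le\sum_{u,k}w_k\big(d_T(u,k)-d_G(u,k)\big).\qquad∎$$

**Definition.** Set $\tau=68/\delta^2$. A *core* is a ball of radius $\tau$ and weight at least $\delta W$.

**Corollary 4.** *A stable network with a core has diameter at most $274/\delta^2$ and social cost at most $(275/\delta^2)\,\mathcal S_{opt}$.*

*Proof.* By Lemma 2(a), every player is within $2\tau+1+1/\delta\le137/\delta^2$ of the core's center. Apply Lemma 3 to a breadth-first tree from that center. Its links cost at most $(N-1)W$, and its distances cost at most $(274/\delta^2)(N-1)W$. ∎

### 3.3 Price of anarchy

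Stability alone does not force a core. This follows directly from the construction of Alimi et al.

**Proposition 5.** *For infinitely many $N$ there is a game with $w_i=1$ and $c_i=c$, where $c\to\infty$ and $c=o(N)$, that has a stable network of cost $\Omega\big(\sqrt{\log N/\log\log N}\big)\,\mathcal S_{opt}$.*

*Proof.* We use [2, Theorem 1.1 and Corollary 1.2]. For $k\ge2$, let $q$ be the least power of two with $q\ge2^{15}k^5$, and put $b=(q+1)^k$ and $Q=b^{2k-1}$. The unilateral game of [11] has an $N$-player profile that is a strict Nash equilibrium for every $\alpha\in[8Q/b,\,5Q/6]$. At each such price it costs at least $k(1-3/b)$ times the optimum. Moreover, $Q=o(N)$ and $k=\Theta(\sqrt{\log N/\log\log N})$.

The upper end of the interval shows that each link saves its buyer at least $5Q/6$. The lower end shows that an absent link would save each endpoint at most $8Q/b$. So the network is stable in our sense for $2c=Q/2$. Each link has one buyer, so its social cost and the optimum agree with those of the unilateral game at $\alpha=2c$. ∎

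## 4. Dynamics

### 4.1 Setup & Definitions

The process starts from an arbitrary network. In each turn a pair of players is drawn uniformly and considers the act that changes its link. Let $\lambda$ be the loss of that act, and let $\varepsilon\in(0,1)$.

**Dynamic Rule #1** (uniform errors [14]). The act is performed with probability $1-\varepsilon$ if $\lambda<0$, and with probability $\varepsilon$ otherwise.

**Dynamic Rule #2** (logit errors [6]). The act is performed with probability $\varepsilon^\lambda/(1+\varepsilon^\lambda)$, read as $0$ for $\lambda=+\infty$ and as $1$ for $\lambda=-\infty$.

Under Rule #1 the chain is irreducible. Under Rule #2 the connected networks form its only closed class. In both cases there is a unique stationary distribution $\mu_\varepsilon$. It gives the long-run fraction of turns spent in each network, whatever the initial network.

The *resistance* of an act is zero if it is profitable. Otherwise it is $1$ under Rule #1 and $\lambda$ under Rule #2. A *path* is a sequence of acts of finite resistance, and its resistance is their sum.

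As $\varepsilon\to0$, an act of resistance $\rho$ has probability asymptotic to a positive constant times $\varepsilon^\rho$. By the Markov chain tree theorem, $\mu=\lim_{\varepsilon\to0}\mu_\varepsilon$ exists (see [21]). It is stationary for the *limit chain*, which performs only acts of resistance zero. Disconnected networks are transient for the limit chain.

**Definition.** A network is *stochastically stable* if $\mu(G)>0$. The *long-run social cost* is $\mathbb E_\mu[\mathcal S]$.

If disconnection carries any fixed finite penalty, the long-run social cost is the limit, as $\varepsilon\to0$, of the time-averaged social cost. A stochastically stable network is connected. It need not be stable, since it may lie on a cycle of profitable acts.

We use the following form of Ellison's radius–coradius principle [10].

**Lemma 6.** *Let $R>0$, and let $\mathcal B$ be the set of networks reachable from $\mathcal H$ by paths of resistance less than $R$. Suppose that profitable acts lead from every network of $\mathcal B$ to $\mathcal H$. If $G\notin\mathcal B$ has a path to $\mathcal H$ of resistance $\rho<R$, then $\mu(G)=0$.*

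*Proof.* From any network in $\mathcal B\setminus\mathcal H$, the chain enters $\mathcal H$ within a bounded number of turns with probability bounded below, uniformly for small $\varepsilon$. So the expected time until it leaves $\mathcal B\setminus\mathcal H$ is at most some $M$ independent of $\varepsilon$.

Consider the trajectories that start in $\mathcal H$ and leave $\mathcal B$ before returning to $\mathcal H$, stopped when they leave. Erase their loops. The trajectories that yield a given simple path of length $t$ have total probability at most $M^{t-1}$ times the probability of that path. There are finitely many such paths, each of resistance at least $R$. Hence this event has probability $O(\varepsilon^R)$.

From $G$, the chain reaches $\mathcal H$ before returning to $G$ with probability $\Omega(\varepsilon^\rho)$. In the chain watched only on $\mathcal H\cup\{G\}$, the stationary flows into and out of $G$ are equal. Thus $\mu_\varepsilon(G)=O(\varepsilon^{R-\rho})$. ∎

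### 4.2 Results

We first outline the argument. Meirom et al. [18] identified a feedback loop in which a player with many customers attracts still more. We show that this loop is easier to start in a bad network than to undo in an optimal one.

In an optimal network everybody is close, so a rival to player 1 must collect weight comparable to the price of a link before it attracts anybody. In a network without a core, most of the weight is far from every player. A much smaller weight attached to player 1 is then attractive, because it is multiplied by a large saving in distance. The same remoteness lets the loop continue until everybody is linked to player 1.

Let $m$ be the least index with $W_m\ge\delta W/2$, and set $p=c_1+c_m$. A link from player 1 to a player $j\le m$ has price at most $p$. Every link at a player $j\ge m$ has price at least $p$.

The next lemma controls all paths out of $\mathcal H$, however many profitable acts occur between the errors.

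**Lemma 7.** *Assume $W_2<p$. Along any path that starts in $\mathcal H$, some acts can be labelled as* cuts *and some as* cross links *so that the following holds. Suppose there have been $a$ cuts and $b$ cross links so far, and $W_{2a+2b}\le\delta W/4$. Then:*

(i) *at most $a$ other players are nonadjacent to player 1, and profitable acts lead back to $\mathcal H$;*

(ii) *if the next act is a cut, its loss is at least $\delta W/4$;*

(iii) *if the next act is a cross link, its loss is at least $p-2W_{a+1}$.*

*Proof.* We maintain two disjoint sets of players, neither containing player 1: a set $X$, and a set $K$ of *clean* players. They satisfy three invariants.

1. Every player outside $X\cup\{1\}$ is adjacent to player 1.
2. All neighbors of a clean player lie in $X\cup\{1\}$.
3. Every player in $X$ has at most one clean neighbor.

Initially $X=\emptyset$ and $K=\{j\ge m\}\setminus\{1\}$. These players are stubs because $W_2<p$, so the invariants hold.

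A *cut* is the removal of a link $1j$ with $j\notin X$. We then put $j$ into $X$ and delete it from $K$ if it was there. By invariant 2, $j$ has no clean neighbor, so the invariants persist.

A *cross link* is the addition of a link $\ell y$ where $\ell$ is clean, and either $y\notin X$ or $y$ already has a clean neighbor. We then delete $\ell$ and $y$ from $K$. This preserves the invariants, and so does every unlabelled act.

At most $a+2b$ players have left $K$, and at most $a$ clean players have a neighbor in $X$. All other clean players are stubs. Hence player 1 and its stubs together weigh at least
$$W-W_{m-1}-W_{2a+2b}\ge(1-3\delta/4)W .$$
For any $j\ne1$, either $v(1j)=\infty$, or player 1 and every stub contribute at least their weights to $v(1j)$. By (1),
$$v(1j)\ge p_{1j}+\delta W/4 .$$
This proves (ii). It also shows that the missing links at player 1 can be added profitably one after another, since the stubs remain stubs. Proposition 1(b) then gives (i).

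For (iii), note that each player $k$ contributes at most $w_k(d(\ell,y)-1)$ to $v(\ell y)$.

If $y\notin X$, then $d(\ell,y)=2$. A player outside $X\cup\{\ell,y\}$ is at distance one or two from both ends and contributes nothing. So $v(\ell y)\le W_{a+2}\le2W_{a+1}$.

If $y\in X$ has a clean neighbor, then $d(y,1)\le2$ and $d(\ell,y)\le3$. Player 1 contributes nothing. A player $k\notin X\cup\{1,\ell\}$ has $d(\ell,k)=2$ by invariants 1 and 2, and has $1\le d(y,k)\le3$. It also contributes nothing. Again $v(\ell y)\le2W_{a+1}$. ∎

**Theorem 8.** *Assume (1) and either dynamic rule. Every stochastically stable network has a core. In particular, every network that is both stable and stochastically stable has diameter at most $274/\delta^2$ and satisfies*
$$\mathcal S(G)\le\frac{275}{\delta^2}\,\mathcal S_{opt}.$$

*Proof.* Set $\theta=\delta p/4$, and let $r\ge0$ be the largest integer with $W_{2r}\le\theta$. Since $\theta\le\delta W/4<W_m$, we have $2r<m$, and so $r+1\le m$. By maximality, $W_{r+1}\ge W_{2r+2}/2>\theta/2$. Put $s=\lceil\delta(r+1)/4\rceil$. Then $s\le r+1$ and
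$$W_s\ge\frac{s}{r+1}W_{r+1}>\frac{\delta^2p}{32}. \tag{4}$$

Let $G$ be connected and have no core. We construct a path from $G$ to $\mathcal H$ in four stages.

1. Add the missing links from player 1 to players $2,\dots,s$. These are at most $s-1$ acts, each of loss at most $p$. All later acts will be profitable.
2. While some player $u\le m$ is at distance more than $t_1=3+32/\delta^2$ from player 1, add $1u$. This is profitable by (4) and Lemma 2(a) with $t=1$.
3. The ball of radius $t_1$ around player 1 now weighs at least $\delta W/2$. While some player $u$ is at distance more than $t_2=2t_1+1+2/\delta$ from player 1, add $1u$. This is again profitable by Lemma 2(a).
4. Everybody is now within $t_2\le\tau-2$ of player 1. As $G$ has no core, for each $u$ the players $k$ with $d_G(u,k)>\tau$ weigh more than $(1-\delta)W$. By Lemma 2(b) and (1), all missing links at player 1 can be added profitably. Finish with Proposition 1(b).

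If $r=0$, then $s=1$ and this path has resistance zero. The diameter of $G$ exceeds two, so by Proposition 1(c) the limit chain cannot return from $\mathcal H$ to $G$. Thus $G$ is transient and $\mu(G)=0$.

Suppose $r\ge1$. Then $W_2\le W_{r+1}\le W_{2r}\le\theta\le p/8$. By Lemma 7, on any path from $\mathcal H$ each of the first $r+1$ labelled acts has loss at least
$$\min\{\delta W/4,\;p-2\theta\}\ge\theta .$$
Let $R=r+1$ under Rule #1 and $R=(r+1)\theta$ under Rule #2. A path from $\mathcal H$ of resistance less than $R$ has at most $r$ labelled acts. By Lemma 7(i), profitable acts lead from its endpoint back to $\mathcal H$. At that endpoint, player 1 and its neighbors weigh at least $W-\theta\ge\delta W$. The endpoint therefore has a core and is not $G$.

The path constructed from $G$ has resistance at most $s-1<r+1$ under Rule #1, and at most $(s-1)p<(r+1)\theta$ under Rule #2. Lemma 6 gives $\mu(G)=0$. The bounds for stable networks follow from Corollary 4. ∎

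### 4.3 Dynamics that do not settle

Theorem 8 does not yet bound the long-run cost. On a cycle of profitable acts, a network with a core may contain remote players and useless links. We show that these contribute little on average. The reason is that removals push a player away slowly, whereas a remote player has many profitable ways to come back.

**Theorem 9.** *Assume (1) and either dynamic rule. There is a constant $\kappa(\delta)$, depending only on $\delta$, such that*
$$\mathbb E_\mu[\mathcal S]\le\kappa(\delta)\,\mathcal S_{opt}.$$

*Proof.* All probabilities and expectations refer to $\mu$. Let $\Delta$ be the diameter. The limit chain performs a drawn act with probability $\pi$, where $\pi=1$ for profitable acts and $\pi=0$ for acts of positive loss. By stationarity, every function $\psi$ on connected networks satisfies
$$\mathbb E\sum_{\text{acts with }\pi>0}\pi\cdot(\text{change in }\psi)=0. \tag{5}$$

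*Step 1: reduction to the diameter.* For a link $e$ that is not a bridge, let $I(e)\ge v(e)$ be the increase in $\sum_uD(u)$ caused by its removal. Such a link lies on a cycle of length at most $2\Delta+1$, as a breadth-first tree from one of its ends shows. Each distance is therefore increased by at most $\Delta$ of these removals, and by at most $2\Delta$ in each case. Hence
$$\sum_eI(e)\le2\Delta^2(N-1)W. \tag{6}$$

We split the links into three classes. Bridges cost at most $(N-1)W$ in total. The other links whose removal is not profitable have $p_e\le v(e)$, so their total price is bounded by (6). For the links whose removal is profitable, the expected total price is at most
$$\mathbb E\sum_{\text{removals}}\pi p_e=\mathbb E\sum_{\text{additions}}\pi p_e\le\mathbb E\sum_{\text{additions}}\pi\cdot\Big(\text{decrease in }\sum_uD(u)\Big)=\mathbb E\sum_{\text{removals}}\pi I(e).$$
The sums run over acts with $\pi>0$. Both equalities are instances of (5), and the inequality holds because such additions have $p_e\le v(e)$. Using (6) again and adding the distance costs, we get
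$$\mathbb E[\mathcal S]\le\mathbb E[4\Delta^2+\Delta+1]\,(N-1)W\le6\,\mathbb E[\Delta^2]\,\mathcal S_{opt}. \tag{7}$$

*Step 2: a measure of remoteness.* Put
$$h=1/\delta,\qquad L_1=\tau+6(h+1),\qquad L_2=2L_1+6(h+1),\qquad\Lambda=\lceil2L_2\rceil .$$
Define
$$f(u)=\min_\nu\frac1{\delta W}\sum_k\nu_k\min\{d(u,k),\Lambda\},$$
where $\nu$ ranges over the vectors with $0\le\nu_k\le w_k$ and $\sum_k\nu_k=\delta W$. Thus $f(u)$ is the average truncated distance from $u$ to the nearest $\delta$-fraction of the weight. Let $n=\lceil\sqrt N\rceil$, and let $g$ be the mean of the $n$ smallest values of $f$. We use four facts.

(A) Additions do not increase $f$ or $g$, and the values of $f$ at adjacent players differ by at most one.

(B) Every stochastically stable network has a player $z$ with $f(z)\le\tau$. This is Theorem 8.

(C) If $f(u)>f(j)+1+h$, then adding $uj$ is profitable. Indeed, the link is absent by (A). Taking the optimal $\nu$ for $j$ in (2) gives $v(uj)\ge\delta W(f(u)-f(j)-1)>W$.

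(D) Let $F$ be $g$ or one of the $f(u)$. A removal with $\pi>0$ increases $F$ by at most $h$, and the sum of these increases over all such removals is at most $\Lambda^2$.

To prove (D), suppose that removing $e$ increases $d(u,k)$. A shortest path from $u$ to $k$ then uses $e$. Let $i$ be the end of $e$ that it meets first. The increase in $d(u,k)$ is at most the increase in $d(i,k)$. So $D(u)$ increases by at most $v(e)\le p_e\le W$, and $f(u)$ increases by at most $h$. Next, each truncated distance is increased by at most $\Lambda$ removals, and by at most $\Lambda$ in each case. Keeping $\nu$ fixed gives the second claim for $f(u)$. Both claims pass to $g$ by keeping its $n$ players fixed.

Apply (5) to $\psi=(F-L)^+$. By (A) and (D),
$$\mathbb E\sum_{\text{profitable additions}}\big(\text{decrease in }(F-L)^+\big)\le\Lambda^2\Pr(F>L-h). \tag{8}$$
Set $\gamma=4\Lambda^2/\sqrt N$.

*Step 3: many players are central.* Let $L\ge\tau+h$ and suppose $g>L+1$. Every player $u$ outside the $n-1$ players of smallest $f$ has $f(u)>L+1$. By (B) and (C), adding $uz$ is profitable. It makes $f(u)\le\tau+1\le L$, so it lowers $(g-L)^+$ by at least $1/n$. Since $(N-n+1)/n\ge\sqrt N/4$, inequality (8) gives
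$$\Pr(g>L+1)\le\gamma\Pr(g>L-h).$$
Six applications yield $\Pr(g>L_1)\le\gamma^6$.

*Step 4: no player is remote.* If $g\le L_1$, at least $n/2$ players have $f\le2L_1$. Let $L\ge2L_1+h$ and suppose also that $f(u)>L+1$. A link from $u$ to any of those players is profitable, and it lowers $(f(u)-L)^+$ by at least one. By (8),
$$\Pr(f(u)>L+1)\le\gamma^6+\gamma\Pr(f(u)>L-h).$$
If $\gamma\le1$, six applications yield $\Pr(f(u)>L_2)\le7\gamma^6$. If $\gamma>1$, this bound is trivial.

Suppose $f(u)\le L_2\le\Lambda/2$ for all $u$. Then every ball of radius $\Lambda$ weighs at least $\delta W/2$. Players spaced $2\Lambda+1$ apart on a shortest path have disjoint balls, so $\Delta\le2(2\Lambda+1)/\delta$. In all cases $\Delta\le N$. Therefore
$$\mathbb E[\Delta^2]\le\frac{4(2\Lambda+1)^2}{\delta^2}+7N^3\gamma^6=\frac{4(2\Lambda+1)^2}{\delta^2}+7\cdot4^6\Lambda^{12}.$$
This depends only on $\delta$, and (7) completes the proof. ∎

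### 4.4 Large networks

The constants above are large because the weights are arbitrary. With bounded heterogeneity, the first links at player 1 can be placed more effectively. The next theorem covers the games of Proposition 5, whose static price of anarchy tends to infinity.

**Theorem 10.** *Fix $A\ge1$. Consider games with $N\to\infty$ in which $1\le w_i\le A$, $c_N\le Ac_1$, $c_1\to\infty$ and $c_N=o(N)$. Every network $G$ that is both stable and stochastically stable satisfies*
$$\frac{\mathcal S(G)}{\mathcal S_{opt}}\le\begin{cases}4+o(1)&\text{under Rule \#1},\\2+o(1)&\text{under Rule \#2}.\end{cases}$$

*Proof.* Take $N$ large, so that (1) holds with $\delta=1/2$ and $W_2<p$. Every price is at most $\bar p=2c_N$, and $p\le\bar p\le Ap$. Let $t=4$ under Rule #1 and $t=2$ under Rule #2. Fix $\eta>0$.

We claim that, for large $N$, some player has fewer than $\eta N$ players at distance more than $t$. Suppose not. Call $k$ *far from* $u$ if $d_G(u,k)>t$. Then every player has at least $\eta N$ far players.

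*Rule #2.* Let $R=pN/(64A)$. We show by induction that, along a path from $\mathcal H$ of resistance less than $R$, the counts of Lemma 7 satisfy
$$a<\frac p{8A},\qquad b<\frac N{32A}.$$
While these bounds hold, $W_{2a+2b}\le N/8\le\delta W/4$ and $2W_{a+1}\le p/2$. The next cut therefore has loss at least $N/8$, and the next cross link has loss at least $p/2$. After the next act we thus have $aN/8+bp/2<R$, which gives the bounds again.

By Lemma 7(i), profitable acts lead from the endpoint of such a path back to $\mathcal H$. The endpoint is not $G$, since player 1 has only $o(N)$ non-neighbors there.

Now put each player into a set $Z$ independently with probability $\beta=1/(256A^2)$. By Chernoff's bound, some outcome has $|Z|\le2\beta N$ and contains, for every $u$, at least $\beta\eta N/2>\bar p$ players far from $u$. Linking player 1 to $Z$ has resistance at most $2\beta N\bar p<R$. By Lemma 2(b), all remaining links at player 1 are then profitable. Proposition 1(b) and Lemma 6 give $\mu(G)=0$, a contradiction.

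*Rule #1.* Take $r$ and $R=r+1$ as in the proof of Theorem 8. Here $\lfloor p/(16A)\rfloor\le r\le p/16$, so $r=\Theta(\bar p)=o(N)$. As shown there, profitable acts lead back to $\mathcal H$ after any path from $\mathcal H$ of resistance less than $R$. Such a path leaves player 1 with at most $r$ non-neighbors, so it does not end at $G$.

Stability of $G$ has two consequences.

- For any $u$ and $j$, at most $\bar p$ players far from $u$ are within distance two of $j$. Otherwise adding $uj$ would be profitable.
- Every $k$ has at least $\eta N/\bar p$ players at distance two. To see this, assign each player far from $k$ to the player $j$ at distance two from $k$ on a shortest path to it. The link $kj$ shortens all paths assigned to $j$, so at most $\bar p$ players are assigned to $j$.

Draw $r$ players uniformly and independently. Let $Y_u$ count the players that are far from $u$ and within distance two of a drawn player. One draw increases this count by at most $\bar p$. While the count is at most $\bar p$, the expected increase is at least $(\eta N-\bar p)\eta/\bar p\ge\eta^2N/(2\bar p)$. Summing over the draws gives
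$$2\bar p\ge\mathbb E\min\{Y_u,2\bar p\}\ge r\Pr(Y_u\le\bar p)\,\frac{\eta^2N}{2\bar p}.$$
So $\Pr(Y_u\le\bar p)=O(\bar p/N)=o(1)$. Fix an outcome in which $Y_u>\bar p$ for all but $o(N)$ players $u$.

Link player 1 to the drawn players, at resistance at most $r<R$. By Lemma 2(b), all players with $Y_u>\bar p$ can then be linked to player 1 profitably. Each remaining player has at least $\eta N-o(N)>\bar p$ far players adjacent to player 1, so it can be linked profitably too. Proposition 1(b) and Lemma 6 again give a contradiction. This proves the claim.

Let $z$ be the player given by the claim. By Theorem 8, the diameter $\Delta$ of $G$ is bounded by an absolute constant. Lemma 3, applied to a breadth-first tree from $z$, gives
$$\mathcal S(G)\le\bar pN+W\sum_ud(u,z)+N\sum_kw_kd(z,k)\le\big(2t+2\eta A\Delta+o(1)\big)NW .$$
All $\sigma_{ij}$ are positive for large $N$, so (3) gives $\mathcal S_{opt}\ge2(N-1)W$. Since $\eta$ was arbitrary, the theorem follows. ∎

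## 5. Dynamics without monetary transfers

Proposition 5 shows that transfers without errors do not ensure efficiency. We now show that uniform errors without transfers do not ensure it either.

Without transfers, an addition is profitable if both ends strictly gain, and a removal is profitable if one end strictly gains. Joining two components is always profitable, and removing a bridge never is. We apply Rule #1 with this meaning of "profitable".

**Proposition 11.** *Let $c_i=N^2$ for all $i$, let $w_1=4N^2$, and let $w_i=1$ for $i\ge2$. Then (1) holds with $\delta=1/2$. Under Rule #1 without transfers, $\mu$ is uniform on the spanning trees. Consequently $\mathbb E_\mu[\mathcal S]=\Omega(\sqrt N)\,\mathcal S_{opt}$, and some stable and stochastically stable network costs $\Omega(N)\,\mathcal S_{opt}$.*

*Proof.* Suppose $i$ and $j$ are connected in $G-ij$. The link $ij$ brings at most one of them closer to player 1. The other saves less than $N^2$ and so opposes the link. The profitable acts are therefore exactly those that join two components or remove a link from a cycle. The stable networks are the spanning trees, and all other networks are transient for the limit chain.

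Watch the chain only on spanning trees. Let $T$ and $T'$ differ by the exchange of one link. Let $x$ be the length of the cycle in $T\cup T'$, and let $y$ be the number of pairs separated in $T\cap T'$. A move from $T$ to $T'$ with one error either adds the new link in error and then drops the old one, or drops the old link in error and then adds the new one. Its probability is
$$\varepsilon\binom N2^{-1}\Big(\frac1x+\frac1y\Big)+O(\varepsilon^2).$$
All other moves between distinct trees have probability $O(\varepsilon^2)$. The first-order rates are symmetric and connect all spanning trees. Dividing the balance equations by $\varepsilon$ and letting $\varepsilon\to0$ shows that $\mu$ is uniform.

The star centered at player 1 costs $O(N^3)$. Every tree costs at least $4N^2\sum_ud(u,1)$. For a path this is $\Omega(N^4)$. In a uniform spanning tree, the expected distance between two given players is $\Theta(\sqrt N)$ [17], so the expected cost is $\Omega(N^{7/2})$. ∎

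## 6. Conclusions

Meirom, Mannor and Orda proposed that the dynamics of the inter-AS game avoid its bad equilibria. With transfers, affordable links and rare errors, we have proved this up to a constant factor, for any number of tiers and any initial network. The long-run networks have a core of bounded radius, and their expected cost is within a constant of the optimum whether or not the process settles. Both the transfers and the errors are needed.

Three questions remain. The first is whether a constant bound holds when link prices reach or exceed the total importance; there a displaced stub need not return to player 1, and Lemma 7 fails. The second is whether the constants $2$ and $4$ of Theorem 10 can be lowered. The third is how long it takes to leave a bad equilibrium at a given error rate.
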